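# Block-to-Block Distribution Matching up to the Min-Entropy: The Superexponential Limit for Almost Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-to-block distribution matcher maps $m$ uniform bits, possibly at random, to $n$ letters that imitate a memoryless target on an alphabet of size $s$. We determine how small the unnormalized divergence and the probability of error can be when the rate $R=m/n$ is at most the min-entropy of the target. For Lebesgue-almost every target, the least divergence of a zero-error matcher is $2^{-(2E(R)+o(1))n^s}$, and the least probability of error of a zero-divergence matcher is $2^{-(E(R)+o(1))n^s}$. Here $E(R)$ is the integral over the probability simplex of the positive part of entropy minus $R$. For one input bit and almost every binary target, the least divergence is $e^{-(1+o(1))n^2}$. For almost every target the threshold is exact to the bit: beyond the min-entropy, neither quantity decays faster than exponentially. The encoders use unlimited local randomness, and no efficiency is claimed. The main tool is an estimate, with the optimal leading constant, for the smallest value of an integer polynomial of growing degree at almost every point.

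## I. Introduction

A distribution matcher turns uniform data bits into a string that resembles the output of a target source, and a decoder recovers the bits from the string. Böcherer and Amjad [1] formulated this problem for fixed input and output lengths, allowing random encoders and decoding errors. They showed that the divergence per letter and the probability of error can both vanish at rates up to the entropy of the target. For a fixed internal code, their bound on the total divergence grows linearly in $n$.

How small can the total divergence be? For non-uniform targets, one-to-one matchers have a divergence that grows logarithmically in $n$ [2], [3]. Random encoders do much better. Schulte, Amjad, Wiegart, and Kramer [4] construct zero-error matchers whose divergence decays exponentially at rates below the entropy. They also give lower bounds. Their guarantee is exponential even for a single input bit [4, Sec. VI-A], and it is the fastest decay for general targets that we know of in the literature.

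An example suggests that much more is possible. Let the target be binary with parameter $p$, and let $m=1$. A decoder assigns some number $a_\tau\le\binom n\tau$ of the strings of weight $\tau$ to the first message. It is good if

$$\sum_{\tau=0}^n a_\tau\,p^\tau(1-p)^{n-\tau}\approx\frac12 .$$

There are $e^{(1/2+o(1))n^2}$ choices of $(a_\tau)$. If the sums were evenly spread, the best one would miss $1/2$ by about $e^{-n^2/2}$, and the divergence would be about $e^{-n^2}$. Such counting is correct for partitions of independent random numbers [5]. Here it is only a heuristic, because all the numbers depend on the single parameter $p$. It is false for $p=1/5$, where every sum is a multiple of $5^{-n}$. For specially chosen $p$, exact equality can occur [6].

In this work, we prove that the counting gives the right answer for almost every target, on every finite alphabet, and for every input length up to $n$ times the min-entropy. We give both a converse and a construction. The key idea is to read an exchange of strings between two messages as an integer polynomial evaluated at the target. The converse needs these values to be not too small, and the construction needs them to occur at every scale. Both facts follow from one estimate.

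Known estimates do not give the constant. For fixed degree, the optimal exponent at almost every point is due to Sprindžuk [7] in one variable and to Kleinbock and Margulis [8] in several. Our degree grows like the logarithm of the coefficients. In this regime, the results of Nesterenko [9], Amoroso [10], and Mikhailov [11] give the right order of magnitude, but not the optimal constant. See [12] for a survey of the one-variable case. Our proof builds on the method of [8].

Sec. II states the problem and the result. Sec. III proves the converse, and Sec. IV constructs the matchers. The polynomial estimate is proved in Sec. V, and Sec. VI evaluates the result.

## II. Problem Statement

### A. Matching

The alphabet is $\mathcal A=\{0,\dots,d\}$, of size $s=d+1\ge2$. The target $P$ has positive probabilities, entropy $\mathbb H(P)$, and min-entropy $\mathbb H_\infty=-\log\max_iP(i)$. Logarithms are to base 2. "Almost every" refers to Lebesgue measure.

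As in [1], an *encoder* is a random mapping from $m\ge1$ uniform bits $B^m$ to a string $\tilde Y^n\in\mathcal A^n$. A *decoder* is a mapping $\varphi:\mathcal A^n\to\{0,1\}^m$. The pair is a *matcher*, and we set

$$D=\mathbb D(P_{\tilde Y^n}\Vert P^n),\qquad P_e=\Pr[\varphi(\tilde Y^n)\ne B^m].$$

Let $D^*(m,n)$ be the least $D$ subject to $P_e=0$. Let $P_e^*(m,n)$ be the least $P_e$ subject to $D=0$.

### B. Minimum Divergence and Minimum Error

For $t$ in the simplex $\mathcal S=\{t\in\mathbb R^d:t_i\ge0,\ \sum t_i\le1\}$, let $\mathbb H(t)$ be the entropy of $(1-\sum t_i,t_1,\dots,t_d)$. Define

$$E(R)=\int_{\mathcal S}\bigl(\mathbb H(t)-R\bigr)^+\,dt .$$

This function is positive for $R<\log s$. Our main result is the following.

**Proposition 1.** *For almost every target $P$, the following hold as $n\to\infty$.*

*(a) Uniformly for $1\le m\le n\mathbb H_\infty$,*

$$\log D^*(m,n)=-2E(m/n)\,n^s+o(n^s),\qquad \log P_e^*(m,n)=-E(m/n)\,n^s+o(n^s).$$

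*Moreover, every matcher has $P_e+\sqrt D\ge P_e^*(m,n)$.*

*(b) For all large $n$ and all $m>n\mathbb H_\infty$, every matcher has*

$$P_e+\sqrt D\ge\frac{2^{-n\mathbb H_\infty}}{2n^2}.$$

The proposition follows from Props. 2, 4, and 6 below. Throughout, we assume that the $P(i)$ are distinct and that

$$|m-n\mathbb H_\infty|\ge n^{-2}\quad\text{for all integers $m$ and all large $n$.}\tag{1}$$

Both assumptions hold for almost every $P$, the second by the Borel–Cantelli lemma.

### C. From Matchers to Partitions

For a decoder $\varphi$, let $\pi(b)=P^n(\varphi^{-1}(b))$. Define

$$\Delta(m,n)=\min_\varphi\frac12\sum_b\bigl|\pi(b)-2^{-m}\bigr| .$$

This is the least variational distance with which $m$ fair bits can be extracted from $P^n$, the quantity behind intrinsic randomness [13]. The next reduction is standard, and its zero-error encoder is that of [4, Prop. 1].

**Proposition 2.** *Every matcher has $P_e+\sqrt D\ge\Delta$, and $P_e^*=\Delta$. If $\Delta\le2^{-m-1}$, then $\Delta^2\le D^*\le2^{m+4}\Delta^2$.*

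*Proof.* By Pinsker's inequality, the law of $\varphi(\tilde Y^n)$ is within variational distance $\sqrt D$ of $\pi$. It is also within $P_e$ of the uniform law. This proves all the lower bounds.

Now let $\varphi$ attain $\Delta$, and let $Y^n\sim P^n$. Couple $B^m$ maximally with $\varphi(Y^n)$. The conditional law of $Y^n$ given $B^m$ is an encoder with $D=0$ and $P_e=\Delta$.

For zero error, encode $b$ by drawing from $P^n$ conditioned on $\varphi^{-1}(b)$. If $\Delta\le2^{-m-1}$, then $\pi(b)\ge2^{-m-1}$ for all $b$. Hence

$$D=\sum_b2^{-m}\log\frac{2^{-m}}{\pi(b)}\le\log e\sum_b\frac{(\pi(b)-2^{-m})^2}{\pi(b)}\le2^{m+4}\Delta^2.\qquad\blacksquare$$

We index types by the vectors $\tau\in\mathbb Z_{\ge0}^d$ with $|\tau|=\sum\tau_i\le n$, where $\tau_i$ counts the letter $i$. There are $N_n=\binom{n+d}d$ types. Let $L_\tau$ be the number of strings of type $\tau$. Each of these strings has probability

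$$P_\tau=P(0)^nx^\tau,\qquad x=\Bigl(\tfrac{P(1)}{P(0)},\dots,\tfrac{P(d)}{P(0)}\Bigr).$$

The map $P\mapsto x$ is a diffeomorphism onto $(0,\infty)^d$, so "almost every $P$" and "almost every $x$" mean the same. Since $\log L_\tau=n\mathbb H(\tau/n)+O(\log n)$, a Riemann sum gives, uniformly in $m$,

$$\Phi(m,n):=\sum_\tau(\log L_\tau-m)^+=E(m/n)\,n^s+o(n^s).\tag{2}$$

It thus remains to prove part (b) and to show that $\log\Delta=-\Phi+o(n^s)$ in the range of part (a).

### D. Small Values of Polynomials

For a polynomial $G$ in $X=(X_1,\dots,X_d)$, let $\|G\|$ be the sum of the absolute values of its coefficients. Degree always means total degree.

Fix $C\ge1$. A *system of order $n$* consists of

- linearly independent $g_1,\dots,g_N\in\mathbb Z[X]$ of degree at most $n$, with $\|g_i\|\le2^{Cn}$;
- real *bounds* $w_1,\dots,w_N\in[1,2^{Cn}]$.

Necessarily $N\le N_n$. We write $g_a=\sum a_ig_i$.

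**Proposition 3.** *For each large $n$, let at most $n^C$ systems of order $n$ be given. Then for almost every $x\in\mathbb R^d$, as $n\to\infty$ and uniformly over the given systems,*

$$\min_{\substack{a\in\mathbb Z^N\setminus\{0\}\\|a_i|\le w_i}}\log|g_a(x)|=-\sum_{i=1}^N\log w_i+O\Bigl(\frac{n^{s}}{\sqrt{\log n}}\Bigr).$$

The proof is in Sec. V. We will apply the proposition countably many times, always to systems that do not depend on $P$.

## III. Converse

**Proposition 4.** *For almost every $P$, we have $\log\Delta\ge-\Phi-o(n^s)$ uniformly for $1\le m\le n\log s$. For large $n$ and $m>n\mathbb H_\infty$, we have $\Delta\ge2^{-n\mathbb H_\infty}/(2n^2)$.*

*Proof.* *Choice of a message:* Fix a decoder, and let $a_\tau(b)$ be the number of strings of type $\tau$ decoded to $b$. The average of $a_\tau(b)$ over $b$ is $L_\tau2^{-m}$. By Markov's inequality, at most a quarter of the messages have $a_\tau(b)>4N_nL_\tau2^{-m}$ for some $\tau$. The all-zero string belongs to one message, hence to at most half of them. So some $b$ satisfies

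$$a_0(b)=0,\qquad a_\tau(b)\le w_\tau:=\max\{1,4N_nL_\tau2^{-m}\}\quad(\tau\ne0).$$

*Its probability:* Put $g_\tau=2^mX^\tau$ for $\tau\neq0$. Put $g_0=(1+X_1+\dots+X_d)^n$ and $w_0=1$. These polynomials are linearly independent, because only $g_0$ has a constant term. Since $P(0)^ng_0(x)=1$,

$$\pi(b)-2^{-m}=2^{-m}P(0)^n\Bigl[\sum_{\tau\ne0}a_\tau(b)g_\tau(x)-g_0(x)\Bigr].$$

We have one system for each $m$, and $\sum\log w_\tau\le\Phi+O(n^d\log n)$. By Prop. 3,

$$|\pi(b)-2^{-m}|\ge2^{-\Phi-o(n^s)}.$$

The left side is at most the variational distance between $\pi$ and the uniform law. This proves the first claim.

*Above the min-entropy:* The message that owns the most likely string has $\pi(b)\ge2^{-n\mathbb H_\infty}$. By (1) and $1-2^{-u}\ge u/2$ for $0\le u\le1$, this exceeds $2^{-m}$ by at least $2^{-n\mathbb H_\infty}/(2n^2)$. $\blacksquare$

## IV. Achievability: Code Construction

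We first build a coarse partition in which every message holds a reserve of strings. Consecutive messages then exchange strings to cancel their imbalance.

In this section, $1\le m\le n\mathbb H_\infty$, and $\eta>0$ is the reciprocal of an integer, small in terms of $P$. Asymptotic statements are for fixed $P$ and $\eta$ and are uniform in $m$. The constant in $O(\eta n^s)$ depends only on $d$.

### A. Exchanges

**Proposition 5.** *For almost every $P$, all small $\eta$, and all large $n$, the following holds. For every real $y$ with $|y|\le2^{-m-2\eta n}$, there are integers $u_\tau$ with*

$$2|u_\tau|\le L_\tau2^{-m-\eta n},\qquad\Bigl|y-\sum_\tau u_\tau P_\tau\Bigr|\le2^{-\Phi+O(\eta n^s)}.$$

*Proof.* *Fine polynomials:* Apply Prop. 3 to the system of order $j$ that consists of all monomials of degree at most $j$, each with bound $2^j$. This gives $G_j\in\mathbb Z[X]$ with

$$\deg G_j\le j,\qquad\log\|G_j\|=O(j),\qquad t_j:=-\log|G_j(x)|=(1+o(1))\,j^s/d!.$$

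Hence there is $t^*\ge1$ such that every $t\ge t^*$ admits some $j=O(t^{1/s})$ with $t/2\le t_j\le t$. For such $t$, set $S_t=G_jS_{t-t_j}$. For $0\le t<t^*$, set $S_t=1$.

The index at least halves in each step of this recursion, and $\|\cdot\|$ is submultiplicative. Summing a geometric series gives, with $c=2^{t^*}$ and for all $t\ge0$,

$$2^{-t}\le|S_t(x)|\le c\,2^{-t},\qquad\deg S_t+\log\|S_t\|=O(t^{1/s}).\tag{3}$$

*Coarse polynomials:* Put $w_\tau=L_\tau2^{-m-2\eta n}$. List in lexicographic order the types $\tau^1,\dots,\tau^K$ that satisfy $|\tau|\le(1-\eta)n$ and $w_\tau\ge1$. Let $\Phi_j=\sum_{i\le j}\log w_{\tau^i}$. Only $O(\eta n^d)$ types have $|\tau|>(1-\eta)n$, so

$$\Phi_K\ge\Phi-O(\eta n^s).$$

Apply Prop. 3 to the monomials $X^{\tau^1},\dots,X^{\tau^j}$ with bounds $w_{\tau^i}$, for all $m$ and all $1\le j\le K$. These are polynomially many systems. We obtain integer polynomials $V_j$, supported on the listed types and with coefficients bounded by the $w_\tau$, such that

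$$v_j:=-\log|V_j(x)|=\Phi_j+o(n^s).$$

Let $\tau^*_i=\lfloor nP(i)\rfloor$. Then $L_{\tau^*}P_{\tau^*}=2^{-O(\log n)}$. The type $\tau^*$ is in the list when $\eta<P(0)$ and $2\eta<\mathbb H(P)-\mathbb H_\infty$. Put $V_0=X^{\tau^*}$ and $v_0=-\log x^{\tau^*}=O(n)$. Since $\Phi_{j+1}-\Phi_j=O(n)$, we have $|v_{j+1}-v_j|=o(n^s)$ for $0\le j<K$.

*All scales:* Given $t\in[v_0,v_K]$, take the largest $j$ with $v_j\le t$, and put $Z_t=V_jS_{t-v_j}$. By (3),

$$2^{-t}\le|Z_t(x)|\le c\,2^{-t}.\tag{4}$$

Since $t-v_j=o(n^s)$, the factor $S_{t-v_j}$ has degree $o(n)$ and norm $2^{o(n)}$. Thus $\deg Z_t\le n$. By uniform continuity of entropy, shifting a type by $o(n)$ changes $L_\tau$ by a factor $2^{o(n)}$. So for every type $\tau$, the coefficient of $X^\tau$ in $Z_t$ is at most $2^{o(n)}w_\tau$ in absolute value.

*Greedy expansion:* Subtract from $y/P(0)^n$ the nearest integer multiple of $x^{\tau^*}$. The multiplier is at most $|y|/P_{\tau^*}+1\le2^{o(n)}w_{\tau^*}$ in absolute value. The remainder $z$ satisfies $|z|\le2^{-v_0}$.

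While $|z|\ge c\,2^{-v_K}$, define $t$ by $|z|=c\,2^{-t}$. Then $t\in[v_0,v_K]$. By (4), subtracting $\pm Z_t(x)$ with the appropriate sign replaces $z$ by a number of absolute value at most $(1-1/c)|z|$. The process therefore stops after $O(n^s)$ steps.

Let $\sum u_\tau X^\tau$ be the sum of all subtracted polynomials. Then $|u_\tau|\le2^{o(n)}w_\tau\le\frac12L_\tau2^{-m-\eta n}$. The error in $y$ is at most $c\,2^{-v_K}\le2^{-\Phi+O(\eta n^s)}$. $\blacksquare$

### B. The Partition

**Proposition 6.** *For almost every $P$, we have $\log\Delta\le-\Phi+o(n^s)$ uniformly for $1\le m\le n\mathbb H_\infty$.*

*Proof.* Number the messages $b=1,\dots,2^m$.

*Reserves:* Give every message $\rho_\tau=\lfloor L_\tau2^{-m-\eta n}\rfloor$ strings of each type $\tau$. Each message receives probability at most $2^{-m-\eta n}$.

*Heavy strings:* Call a remaining string heavy if its probability exceeds $2^{-m-2\eta n}$, and light otherwise. Heavy strings exist only if $m>n(\mathbb H_\infty-2\eta)$.

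A heavy string has self-information below $n(\mathbb H_\infty+2\eta)$. The most likely letter is unique, so such a string contains $O(\eta n)$ other letters. For small $\eta$, the number of heavy strings is therefore at most $2^{n(\mathbb H_\infty-2\eta)}<2^m$. Give them to distinct messages.

By (1), no string has probability above $2^{-m}(1-1/(2n^2))$. So for large $n$, each message now holds a probability $\mu_b\le2^{-m}$.

*Light strings:* Represent the light strings by consecutive intervals whose lengths are their probabilities. The total length is $\sum_b(2^{-m}-\mu_b)$. Cut the line into consecutive half-open segments of lengths $2^{-m}-\mu_b$. Give each string to the message whose segment contains its left endpoint.

We now have a partition. Let $a_\tau(b)\ge\rho_\tau$ be its counts and $\pi(b)$ its probabilities. The cumulative imbalances

$$y_b=\sum_{b'\le b}\bigl(\pi(b')-2^{-m}\bigr)$$

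satisfy $0\le y_b\le2^{-m-2\eta n}$ and $y_0=y_{2^m}=0$.

*Correction:* For $0<b<2^m$, let $u_\tau(b)$ be the integers that Prop. 5 provides for $y_b$. Put $u_\tau(0)=u_\tau(2^m)=0$, and define

$$a'_\tau(b)=a_\tau(b)-u_\tau(b)+u_\tau(b-1).$$

These integers are nonnegative because $2|u_\tau(b)|\le\rho_\tau$. Their sum over $b$ is $L_\tau$. So they are the counts of a partition, whose probabilities $\pi'$ satisfy

$$\pi'(b)-2^{-m}=\Bigl[y_b-\sum_\tau u_\tau(b)P_\tau\Bigr]-\Bigl[y_{b-1}-\sum_\tau u_\tau(b-1)P_\tau\Bigr].$$

Hence $\Delta\le2^m\,2^{-\Phi+O(\eta n^s)}$ for all large $n$. Since $m=O(n)$ and $\eta$ is arbitrarily small, the claim follows. $\blacksquare$

In the range of Prop. 1(a), we have $E(m/n)\ge E(\mathbb H_\infty)>0$. Thus $\Delta\le2^{-m-1}$ for large $n$, and Props. 2, 4, and 6 together with (2) give Prop. 1.

## V. Small Values of Polynomials: Analysis

This section proves Prop. 3. It suffices to treat $x$ in a fixed unit cube $I$ with integer vertices. All cubes are half-open and axis-parallel, and $|\cdot|$ applied to a set denotes its measure. Implied constants depend only on $d$, $C$, and $I$.

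We use two elementary facts about a real polynomial $G$ of degree at most $n$. First, its values on a fixed bounded subset of $\mathbb C^d$, and the norms of its translates by bounded vectors, are at most $2^{O(n)}\|G\|$. Second, for every unit cube $J$ in a fixed bounded region,

$$\|G\|\le2^{O(n)}\sup_J|G|.\tag{5}$$

This follows by Lagrange interpolation at $n+1$ equally spaced points in each variable.

We also use Minkowski's theorems [14]. A Euclidean lattice of rank $r$ and covolume $v$ has successive minima with $\lambda_1\cdots\lambda_r\le r^{r/2}v$. In particular, $\lambda_1\le\sqrt r\,v^{1/r}$.

### A. Short Lattice Vectors

Let $g_1,\dots,g_N$ be real polynomials of degree at most $q$, where $q\ge1$. Let $w_i\ge1$ and $T>0$. Define Euclidean norms on $\mathbb R^N$ by

$$|a|_\circ^2=\sum_i(a_i/w_i)^2,\qquad|a|_x^2=|a|_\circ^2+T^2g_a(x)^2 .$$

A subgroup $\Gamma\subseteq\mathbb Z^N$ is *primitive* if $\Gamma=\mathbb Z^N\cap\mathbb R\Gamma$. Let $v(\Gamma)$ be its covolume for $|\cdot|_\circ$, and let $F_\Gamma(x)$ be its squared covolume for $|\cdot|_x$.

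Take a $|\cdot|_\circ$-orthonormal basis $(e_j)$ of $\mathbb R\Gamma$. Its Gram matrix for $|\cdot|_x$ is a rank-one perturbation of the identity, so

$$F_\Gamma(x)=v(\Gamma)^2\Bigl(1+T^2\sum_jg_{e_j}(x)^2\Bigr).\tag{6}$$

Thus $F_\Gamma$ is a polynomial of degree at most $2q$.

Some maximal minor of a basis of $\Gamma$ is a nonzero integer. By the Cauchy–Binet formula, $v(\Gamma)\ge1/\prod w_i$. The Cauchy–Schwarz inequality now gives

$$F_\Gamma(x)^{1/2}\ge\frac{T\,|g_a(x)|}{|a|_\circ\prod_iw_i}\qquad(0\ne a\in\mathbb R\Gamma).\tag{7}$$

The next statement is a version of the quantitative nondivergence theorem of Kleinbock and Margulis [8], and its chain argument is theirs. We run the argument on dyadic cubes, which makes the exceptional measure linear in $N$ instead of exponential. The restriction to rays is the device of Brudnyi and Ganzburg [15].

**Proposition 7.** *Let $J_0$ be a cube of diameter $\rho_0$, and let $\nu\ge0$ and $0<\kappa<1$. Suppose that every nonzero primitive $\Gamma$ satisfies the following.*

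*(i) $\sup_{J_0}F_\Gamma\ge1$.*

*(ii) If $v(\Gamma)<1$, if $y\in\overline{J_0}$ has $F_\Gamma(y)\ge1$, and if $\omega\in\mathbb R^d$ is a unit vector, then $t\mapsto F_\Gamma(y+t\omega)$ has at most $\nu$ complex zeros, counted with multiplicity, in $|t|\le4q\rho_0$.*

*Then all $x\in J_0$ outside a set of measure $O(Nq\kappa)|J_0|$ satisfy*

$$|a|_x^2\ge\delta:=\tfrac12\bigl(\kappa/(4q)\bigr)^\nu\qquad\text{for all }a\in\mathbb Z^N\setminus\{0\}.$$

*Proof.* *Chains:* We attach to each dyadic subcube $J$ of $J_0$ a set $\mathcal C(J)$ of nonzero primitive subgroups that is totally ordered by inclusion. Let $\mathcal C(J_0)=\emptyset$. If $J$ has parent $J'$, extend $\mathcal C(J')$ to a maximal chain $\mathcal C(J)$ among the $\Gamma$ with $\sup_JF_\Gamma<1$. By maximality, or by (i) if $J=J_0$, every nonzero primitive $\Gamma$ satisfies

$$\Gamma\notin\mathcal C(J)\text{ and $\Gamma$ is comparable with all of }\mathcal C(J)\quad\Longrightarrow\quad\sup_JF_\Gamma\ge1.\tag{8}$$

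Call a pair $(J,\Gamma)$ *new* if $\Gamma\in\mathcal C(J)\setminus\mathcal C(J')$. A chain has at most $N$ members, since their ranks are distinct. So each point of $J_0$ lies in the cube of at most $N$ new pairs, and

$$\sum_{(J,\Gamma)\text{ new}}|J|\le N|J_0|.\tag{9}$$

*Exceptional set:* Let $(J,\Gamma)$ be new. Then $v(\Gamma)<1$ by (6). By (8) for $J'$, some $y\in\overline{J'}$ has $F_\Gamma(y)\ge1$. Let $\rho$ be the diameter of $J'$. For a unit vector $\omega$, write

$$F_\Gamma(y+t\omega)=F_\Gamma(y)\prod_j(1-t/z_j),$$

with at most $2q$ factors.

Let $0\le t\le\rho$. The factors with $|z_j|>4q\rho$ have a product of modulus at least $(1-1/(4q))^{2q}\ge1/2$. By (ii), there are at most $\nu$ other factors. Each of them has modulus at least $\kappa/(4q)$, unless $t$ is within $\kappa\rho$ of a zero.

So $F_\Gamma(y+t\omega)\ge\delta$ except for a set of $t$ of length at most $4q\kappa\rho$. Integrating in polar coordinates around $y$ gives

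$$|\{x\in J:F_\Gamma(x)<\delta\}|=O(q\kappa)|J|.$$

Remove these sets for all new pairs. By (9), their union has measure $O(Nq\kappa)|J_0|$.

*Remaining points:* Let $x$ be a remaining point, and let $\mathcal C=\bigcup_{J\ni x}\mathcal C(J)$. Every $\Gamma\in\mathcal C$ has $\delta\le F_\Gamma(x)<1$. Every other nonzero primitive $\Gamma$ that is comparable with all of $\mathcal C$ has $F_\Gamma(x)\ge1$, by (8) and continuity.

Given a nonzero $a\in\mathbb Z^N$, let $\Gamma^-$ be the largest member of $\mathcal C\cup\{\{0\}\}$ that does not contain $a$. Let $\Gamma$ be the smallest primitive subgroup containing $\Gamma^-$ and $a$. The members of $\mathcal C$ above $\Gamma^-$ contain $\Gamma$, so $\Gamma$ is comparable with all of $\mathcal C$. With $F_{\{0\}}=1$, we conclude that

$$\delta\le F_\Gamma(x)\le F_{\Gamma^-}(x)\,|a|_x^2\le|a|_x^2.\qquad\blacksquare$$

*Remark:* Condition (ii) always holds with $\nu=2q$. For Prop. 3, this choice would lose $O(n\log n)$ bits per coefficient, which is more than the main term. We will obtain a much smaller $\nu$ by starting from very small cubes. The next subsection provides condition (i) on such cubes.

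### B. Integer Polynomials Are Not Too Flat

Let $\ell=2^{-\lceil n^d\log^2n\rceil}$.

**Proposition 8.** *For large $n$, there is a set $\mathcal X_n\subseteq I$ of measure $O(n^{-2})$ with the following property. Let $x\in I\setminus\mathcal X_n$, and let $J$ be the dyadic cube of side $\ell$ that contains $x$. Then every nonzero $Q\in\mathbb Z[X]$ with $\deg Q\le n$ and $\|Q\|\le2^{(2C+2)n}$ satisfies*

$$\sup_J|Q|\ge2^{-O(n^s/\log n)}.$$

*Proof.* We follow a familiar plan from transcendence theory. We construct an algebraic point near $x$, show that $Q$ has low multiplicity there, and apply Liouville's inequality. Put

$$k=\lceil\log^3n\rceil,\qquad M=\binom{k+d}d,\qquad w=2^{k^{d+2}},\qquad r=w^{-M}.$$

*Approximation in degree $k$:* Apply Prop. 7 on $J_0=I$ to the $M$ monomials of degree at most $k$. Use $w_i=w$, $T=w^M$, $q=k$, $\nu=2k$, and $\kappa=n^{-3}$. By (5), $|a|_\circ\le2^{O(k)}w^{-1}\sup_I|g_a|$. So (7) gives $\sup_IF_\Gamma^{1/2}\ge w2^{-O(k)}\ge1$, which is condition (i).

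Let $\mathcal X_n$ be the exceptional set. Its measure is $O(Mkn^{-3})=O(n^{-2})$.

For $x\notin\mathcal X_n$, the lattice $(\mathbb Z^M,|\cdot|_x)$ has $\lambda_1\ge2^{-O(k\log n)}$. By (6), its covolume is at most $w2^{O(k)}$. Minkowski's theorem gives

$$M\lambda_M\le w\,2^{O(Mk\log n)}\le w^2.$$

Every point of $\mathbb R^M$ is within $M\lambda_M$ of the lattice. Hence, for each real polynomial $V$ of degree at most $k$, there is an integer polynomial $A$ of degree at most $k$ with

$$\|A-V\|\le Mw^3,\qquad|A(x)-V(x)|\le w^{2-M}.\tag{10}$$

*An algebraic point near $x$:* For $i=1,\dots,d$, choose a prime $k_i\in(2^ik,2^{i+1}k]$. Choose a monic univariate $f_i$ of degree $k_i$, with coefficients in $\{0,1\}$, that is irreducible modulo 2. Let $A_i$ be given by (10) for

$$V_i=\tfrac12\bigl(w^4(X_i-x_i)-f_i(x_i)\bigr).$$

Define the integer polynomials

$$G_i=f_i(X_i)+2A_i=w^4(X_i-x_i)+W_i,\qquad W_i=f_i(X_i)-f_i(x_i)+2(A_i-V_i).$$

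We have $|W_i(x)|\le2w^{2-M}$. Within distance 1 of $x$, the partial derivatives of $W_i$ are at most $2^{O(k)}w^3$ in absolute value. So $y\mapsto x-W(y)/w^4$ is a $\frac12$-contraction of the ball $\{y:|y-x|_\infty\le r\}$ into itself. Its fixed point $\alpha$ satisfies

$$G_1(\alpha)=\dots=G_d(\alpha)=0,\qquad|\alpha-x|_\infty\le r.$$

*Liouville's inequality:* The equation $G_i(\alpha)=0$ expresses $\alpha_i^{k_i}$ as an integer polynomial in $\alpha$ of degree less than $k_i$. Thus the additive group $\mathbb Z[\alpha]$ is generated by the $\prod k_i=O(M)$ monomials $\alpha^\beta$ with all $\beta_i<k_i$. Its elements are algebraic integers, and $[\mathbb Q(\alpha):\mathbb Q]=O(M)$.

Every conjugate $z$ of $\alpha$ is a common zero of the $G_i$. Suppose that $Z=|z|_\infty=|z_i|\ge4$. Since $k_i>2k$ and $\|A_i\|\le w^5/4$,

$$\tfrac12Z^{2k}\le|f_i(z_i)|=2|A_i(z)|\le\tfrac12w^5Z^k.$$

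So in all cases $|z|_\infty\le w^{5/k}$.

Now let $G\in\mathbb Z[X]$ have degree at most $n$ and norm at most $2^{(2C+3)n}$. Every conjugate of $G(\alpha)$ has modulus at most $w^{6n/k}$. If $G(\alpha)\ne0$, the product of the conjugates has modulus at least 1. Therefore

$$|G(\alpha)|\ge r^{\,c_1n/k},\tag{11}$$

where $c_1$ depends only on $d$.

*Low multiplicity:* After dividing $Q$ by a power of 2, we may assume that its reduction $Q_0$ modulo 2 is nonzero. Let $Q^{[\beta]}\in\mathbb Z[X]$ be the coefficient of $Y^\beta$ in $Q(X+Y)$. Then $\|Q^{[\beta]}\|\le2^n\|Q\|$. We claim that $Q^{[\beta]}(\alpha)\ne0$ for some $\beta$ with $|\beta|\le dn/k$.

The group $\mathbb Z[\alpha]$ is nonzero, torsion-free, and finitely generated, so 2 is not a unit of this ring. Reduce modulo a maximal ideal that contains 2. The image $\bar\alpha$ of $\alpha$ satisfies $f_i(\bar\alpha_i)=0$ for all $i$.

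Let $\mathbb K_i=\mathbb F_2(\bar\alpha_1,\dots,\bar\alpha_i)$, with $\mathbb K_0=\mathbb F_2$. The $k_i$ are distinct primes, so $f_i$ remains irreducible over $\mathbb K_{i-1}$. It is also separable.

Suppose that $Q_{i-1}\in\mathbb K_{i-1}[X_i,\dots,X_d]$ is nonzero and has degree at most $n$. Write $Q_{i-1}=f_i(X_i)^{\beta_i}U$ with $f_i\nmid U$. Then $\beta_i\le n/k$. The coefficient of $(X_i-\bar\alpha_i)^{\beta_i}$ in $Q_{i-1}$ is

$$Q_i=f_i'(\bar\alpha_i)^{\beta_i}\,U(\bar\alpha_i,X_{i+1},\dots,X_d).$$

It is nonzero, because $f_i$ is separable and is the minimal polynomial of $\bar\alpha_i$ over $\mathbb K_{i-1}$. After $d$ steps, we reach a nonzero constant $Q_d$, which is the image of $Q^{[\beta]}(\alpha)$. This proves the claim.

*Back to $x$:* Write $Q=\sum_\gamma b_\gamma(X-x)^\gamma$, so that $\sum|b_\gamma|\le2^{O(n)}$. By (11),

$$r^{\,c_1n/k}\le|Q^{[\beta]}(\alpha)|\le2^n\sum_{\gamma\ge\beta}|b_\gamma|\,r^{|\gamma|-|\beta|}.$$

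The terms with $|\gamma|-|\beta|>(c_1+1)n/k$ contribute at most $2^{O(n)}r^{(c_1+1)n/k}$. This is less than half of the left side, since $k^{-1}\log(1/r)\to\infty$. Hence some $\gamma$ with $|\gamma|=O(n/k)$ has

$$|b_\gamma|\ge2^{-O(n)}r^{\,c_1n/k}.$$

Finally, apply (5) to $Q(x+\ell Y)$ on the unit cube $(J-x)/\ell$. Since $\log(1/r)$ is polylogarithmic in $n$, we have $\ell\le r$. Therefore

$$\sup_J|Q|\ge2^{-O(n)}|b_\gamma|\,\ell^{|\gamma|}\ge2^{-O(n)}\ell^{O(n/k)}=2^{-O(n^s/\log n)}.\qquad\blacksquare$$

### C. Proof of Proposition 3

*Upper bound:* There are at least $\max\{2,\prod w_i\}$ integer vectors with $0\le a_i\le w_i$. Their values $g_a(x)$ lie in an interval of length $2^{O(n)}$. By the pigeonhole principle, the difference $a$ of two of them satisfies $|g_a(x)|\le2^{O(n)}/\prod w_i$.

*Parameters for the lower bound:* Fix a system, and let $\theta=n/\sqrt{\log n}$. Define the norms of Subsec. V-A with the enlarged bounds $w_i'=2^\theta w_i$ and with

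$$T=2^{\theta n^d}\prod_iw_i'\le2^{O(n^s)}.$$

Let $J_0\subseteq I$ be a dyadic cube of side $\ell$ that is not contained in $\mathcal X_n$. We verify the conditions of Prop. 7 with $q=n$.

*Condition (i):* If $v(\Gamma)\ge1$, the condition follows from (6). Otherwise, Minkowski's theorem gives a nonzero $a\in\Gamma$ with $|a|_\circ\le\sqrt N$. By linear independence, $g_a$ is a nonzero integer polynomial. Its norm is at most $2^{(2C+2)n}$. By (7) and Prop. 8,

$$\sup_{J_0}F_\Gamma^{1/2}\ge N^{-1/2}\,2^{\theta n^d-O(n^s/\log n)}\ge1.$$

*Condition (ii):* Let $v(\Gamma)<1$. The polynomials $g_{e_j}$ in (6) have norm at most $2^{O(n)}$. So $|F_\Gamma(y+t\omega)|\le2^{O(n^s)}$ for complex $|t|\le1$. At $t=0$, the value is at least 1. By Jensen's formula, the number of zeros in $|t|\le4n\sqrt d\,\ell$ is at most

$$\nu=\frac{O(n^s)}{\log\bigl(1/(4n\sqrt d\,\ell)\bigr)}=O\Bigl(\frac n{\log^2n}\Bigr).$$

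*Conclusion:* Take $\kappa=n^{-C-d-3}$. Then $\delta\ge2^{-O(n/\log n)}$. Form the union of $\mathcal X_n$ and the exceptional sets of Prop. 7, over all these cubes $J_0$ and all given systems of order $n$. Its measure is

$$O(n^{-2})+n^C\,O(n^{d+1}\kappa)=O(n^{-2}).$$

By the Borel–Cantelli lemma, almost every $x\in I$ avoids this union for all large $n$.

For such an $x$, let $a$ be a nonzero integer vector with $|a_i|\le w_i$. Then $|a|_\circ^2\le N2^{-2\theta}\le\delta/2$, while $|a|_x^2\ge\delta$. Hence $T^2g_a(x)^2\ge\delta/2$, which gives

$$\log|g_a(x)|\ge-\sum_i\log w_i-\theta(n^d+N)-O(n/\log n).$$

Since $N=O(n^d)$, this is the required bound. $\blacksquare$

## VI. Numerical Results

We evaluate Prop. 1 for binary targets. Write $R=\mathbb H_2(u)$ with $0\le u\le1/2$, where $\mathbb H_2$ is the binary entropy function. Integration shows that $D^*=e^{-(\gamma(R)+o(1))n^2}$, with

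$$\gamma(R)=2E(R)\ln2=1-2u-2u(1-u)\ln\frac{1-u}u .$$

| $R$ | $0$ | $0.081$ | $0.286$ | $0.500$ | $0.722$ |
|---|---|---|---|---|---|
| $\gamma(R)$ | $1$ | $0.889$ | $0.620$ | $0.371$ | $0.156$ |

Each entry holds for almost every binary target whose min-entropy exceeds $R$. The constant does not otherwise depend on the target, and it stays positive at $R=\mathbb H_\infty$. Increasing $m$ from $\lfloor n\mathbb H_\infty\rfloor$ by one bit therefore raises the least divergence from $2^{-\Theta(n^2)}$ to at least $2^{-O(n)}$.

For general alphabets, the mean entropy over the simplex is $\frac12+\dots+\frac1s$ nats. So for $m=o(n)$ and almost every target,

$$D^*(m,n)=\exp\Bigl(-\Bigl[\frac{2}{(s-1)!}\Bigl(\frac12+\dots+\frac1s\Bigr)+o(1)\Bigr]n^s\Bigr).$$

This is $e^{-(1+o(1))n^2}$ for two letters and $e^{-(5/6+o(1))n^3}$ for three.

*Remark:* The restriction to almost every target cannot be removed. For the target $(0.8,0.2)$ used in [1], every $\pi(b)$ is a multiple of $5^{-n}$, while $2^{-m}$ is not. By Prop. 2, every matcher for this target has $P_e+\sqrt D\ge2^{-m}5^{-n}$. Our result is asymptotic and gives no block length from which it applies to a given target.
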